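# Rate-Optimal Random Lattices for the Global Likelihood Sampler: Smooth Periodic Targets and a Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Global Likelihood Sampler (GLS) shifts a fixed lattice at random and selects one of its points with probability proportional to the likelihood. This article asks whether the sampler becomes optimal when the lattice is random too. The targets are periodic densities of mixed Sobolev smoothness $\alpha\ge1$ in a fixed dimension $d$, and the error is the worst-case total variation distance of one draw. Among all nonadaptive random designs with at most $M$ weighted candidates and the same selection rule, the best error has order $M^{-\alpha-1}$. Random good lattice point sets come within a logarithmic factor of this order in every dimension. They attain it exactly if $d\le2$, whereas no distribution on integration lattices attains it if $d\ge3$. For every $\alpha>1/2$, the same threshold decides whether a randomized lattice rule can attain the optimal integration error $M^{-\alpha-1/2}$. The positive result uses continued fractions and the circle method. The negative result uses measure rigidity and does not quantify the loss.

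**KEYWORDS** Continued fraction; Good lattice point set; Importance resampling; Measure rigidity; Minimax rate

## 1. Introduction

A common way to sample from an unnormalized density is to evaluate it at $M$ candidates and choose one of them in proportion to its likelihood. With independent candidates, this is Sampling/Importance Resampling, whose output has a bias of order $1/M$ (Skare, Bølviken, and Holden 2003). Quasi-Monte Carlo candidates have been analyzed mainly through distribution functions and discrepancies (e.g., Dick, Rudolf, and Zhu 2019). The GLS of Yi et al. (2023) uses a Good Lattice Point (GLP) set and gives it a new random shift in every batch.

Since the candidates are regenerated in every batch, the lattice itself could be redrawn without any extra likelihood evaluation. This raises the question studied here. *If the lattice may be drawn from any distribution, does GLS come as close to the target as any other choice of $M$ candidates?*

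Random lattices have a long history in numerical integration. For mixed smoothness $\alpha$, the optimal randomized error has order $M^{-\alpha-1/2}$. Ullrich (2017) attained it with the randomly dilated Frolov rule of Krieg and Novak (2017), whose points do not form a subgroup of the torus. Lattice rules with a random size and generating vector attain $M^{-\alpha-1/2+\varepsilon}$ for every $\varepsilon>0$ (Bakhvalov 1961; Kritzer et al. 2019; Dick, Goda, and Suzuki 2022; Kuo, Nuyens, and Wilkes 2023). The prime sizes used in these constructions force a logarithmic loss, but this says nothing about other distributions on lattices. To our knowledge, it has not been decided in any dimension $d\ge2$ whether some distribution removes the loss.

We settle both questions for periodic functions. For $\alpha\ge1$, the best total variation error under proportional selection has order $M^{-\alpha-1}$, and a random lattice attains this order if and only if $d\le2$. For integration, the same holds with $\alpha>1/2$ and the order $M^{-\alpha-1/2}$.

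The threshold arises because an optimal distribution must be spread over many lattices, and their duals must have unusually few short vectors. In the plane, continued fractions with bounded partial quotients supply enough lattices. We control their dual vectors by adapting the circle method of Bourgain and Kontorovich (2014). In dimension three, a large family of lattices produces an invariant measure of positive entropy, and the theorem of Einsiedler, Katok, and Lindenstrauss (2006) then forces too many short vectors. The idea of obtaining entropy from the separation of arithmetic orbits goes back to Linnik. It was developed by Einsiedler et al. (2009) for periodic orbits and by David and Shapira (2020) for divergent orbits.

Section 2 describes the sampler and expresses its error through the dual lattice. Section 3 states the main results, and Section 4 applies them to integration. Section 5 discusses their limits. The proofs are in the Appendix.

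## 2. Global Likelihood Sampler with a Random Lattice

Identify the sampling region with $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A *design of size $M$* is a random probability measure $\Xi=\sum_{j=1}^N\omega_j\delta_{y_j}$, with $N\le M$, whose law does not depend on the target $f$. A *draw* selects $y_j$ with probability proportional to $\omega_jf(y_j)$, or with probability $\omega_j$ if all these products vanish.

An *integration lattice* is a finite subgroup $L$ of $\mathbb T^d$. A GLP is the special case $\{jz/N:0\le j<N\}$, where every coordinate of $z$ is coprime to $N$. A *lattice design* puts equal weights on a uniformly shifted random integration lattice, as in Algorithm 1. The original GLS is the case of a nonrandom GLP.

**Algorithm 1** One batch of GLS with a random lattice

**Input:** The target $f$ up to a constant, and a distribution on integration lattices with at most $M$ points.

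1. **Lattice.** Draw $L$ from this distribution.
2. **Shift.** Independently draw $u$ uniformly on $\mathbb T^d$.
3. **Selection.** Evaluate $f$ on $u+L$, and draw from this set with probabilities proportional to $f$.

Put
$$r(k)=\prod_{j=1}^d\max(1,|k_j|),\qquad \|f\|_\alpha^2=\sum_{k\in\mathbb Z^d}r(k)^{2\alpha}|\hat f(k)|^2 .$$
Throughout, $d\ge1$, $\alpha>1/2$ and $R>0$ are fixed, and $M\ge2$. Let $\mathcal F$ be the class of continuous densities on $\mathbb T^d$ with $\|f-1\|_\alpha\le R$. They may be multimodal and may vanish. The error of a design is
$$\operatorname{err}(\Xi)=\sup_{f\in\mathcal F}\ \sup_{E\subseteq\mathbb T^d}\Big|\Pr(\text{draw}\in E)-\int_Ef\Big|,$$
where $E$ runs over Borel sets. This is also the worst bias of self-normalized importance sampling for integrands with values in $[0,1]$.

For a lattice design, let $L^\perp=\{k\in\mathbb Z^d:\langle k,y\rangle\in\mathbb Z\text{ for all }y\in L\}$, which has index $|L|$ in $\mathbb Z^d$. Define
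$$p(k)=\Pr(k\in L^\perp),\qquad \mathcal E_\alpha=\sup_{k\ne0}p(k)\,r(k)^{-\alpha}.$$

**Proposition 1.** Every lattice design satisfies
$$\pi^{-1}\min(1,R)\,\mathcal E_\alpha\le\operatorname{err}(\Xi)\le R(1+R)\,\mathcal E_\alpha .$$

If the lattice always has exactly $M$ points, then $p(M,0,\dots,0)=1$. The error is then at least of order $M^{-\alpha}$, however the generating vector is chosen. To do better, the size must be random too.

## 3. Theoretical Results

Constants denoted by $c$ and $C$, or implied by $\ll$ and $\asymp$, are positive and independent of $M$. We first determine the benchmark.

**Theorem 1.** For every $d\ge1$ and $\alpha>1/2$, the infimum of $\operatorname{err}(\Xi)$ over all designs of size $M$ is $\asymp M^{-\alpha-1}$.

By Proposition 1, a good lattice design must exclude low frequencies and spread its dual vectors evenly over the others. We look for a number $\rho$, as large as possible, such that for all $k\neq0$,
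$$p(k)=0\ \text{ if } r(k)<\rho,\qquad p(k)\le\frac{C\,r(k)}{\rho M}\ \text{ otherwise}.\tag{1}$$

**Lemma 1.** For every $d$, some random GLP with at most $M$ points satisfies (1) with $\rho=cM/(\log M)^{d-1}$.

**Lemma 2.** For $d=2$, some random GLP with at most $M$ points satisfies (1) with $\rho=cM$.

The first half of (1) with $\rho=cM$ is classical for fractions with bounded partial quotients. The content of Lemma 2 is the second half, which must hold at every frequency with no logarithmic loss.

**Theorem 2.** Let $\alpha\ge1$. There are lattice designs of size $M$, supported on GLPs and not depending on $\alpha$ or $R$, such that

(1) $\operatorname{err}(\Xi)\ll M^{-\alpha-1}(\log M)^{\alpha(d-1)}$ for every $d$;

(2) $\operatorname{err}(\Xi)\ll M^{-\alpha-1}$ for $d\le2$.

Redrawing the lattice therefore gains a full power of $M$, up to logarithms. The next lemma shows that the planar construction has no analogue in higher dimensions.

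**Lemma 3.** Fix $\kappa>0$, $\beta>1$ and $C$. For all sufficiently large $M$, no random sublattice $\Lambda\subseteq\mathbb Z^3$ of index at most $M$ has both of the following properties:

(i) $\Pr(\Lambda=\Lambda_0)\le CM^{-\kappa}$ for every $\Lambda_0$;

(ii) for all $K_1,K_2,K_3\ge1$, the probability that $\Lambda$ contains some $k\ne0$ with $|k_j|\le K_j$ for all $j$ is at most $C(K_1K_2K_3/M)^\beta$.

**Theorem 3.** Let $d\ge3$ and $\alpha>1/2$. For every sequence of lattice designs $\Xi_M$ of size $M$,
$$M^{\alpha+1}\operatorname{err}(\Xi_M)\to\infty .$$

Theorem 3 covers lattices of every rank, prime and composite sizes, and every method of choosing the generators.

## 4. Application: Randomized Lattice Rules

Let $S_Lf(u)=|L|^{-1}\sum_{y\in L}f(u+y)$. This average is computed in every batch, and it estimates the normalizing constant.

**Theorem 4.** Let $\alpha>1/2$.

(1) If $d\le2$, the designs of Theorem 2(2) satisfy
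$$\sup_{\|f\|_\alpha\le1}\Big(\mathrm E\Big|S_Lf(u)-\int f\Big|^2\Big)^{1/2}\ll M^{-\alpha-1/2}.$$

(2) If $d\ge3$, then for every sequence of joint distributions of $(L,u)$ with $|L|\le M$,
$$M^{\alpha+1/2}\sup_{\|f\|_\alpha\le1}\mathrm E\Big|S_Lf(u)-\int f\Big|\to\infty .$$

Part (1) removes the $\varepsilon$ from the known bounds in the plane, with one distribution for all $\alpha>1/2$. Part (2) shows that in higher dimensions every randomized lattice rule is worse than the randomized Frolov rule by an unbounded factor. The threshold is the same for the mean absolute error and the root mean square error.

## 5. Conclusions and Discussions

For periodic targets of mixed smoothness $\alpha\ge1$, a random lattice gives GLS the optimal exponent in every dimension. It gives the optimal order exactly in dimensions one and two.

These results have several limits. The benchmark concerns proportional selection from nonadaptive candidates, so it does not apply to rejection sampling. Only likelihood evaluations are counted, and the constants in Lemma 2 are too large for practical use. The design that proves Theorem 1 has unequal weights, and we do not know whether equal weights suffice when $d\ge3$. Theorem 2 does not cover $1/2<\alpha<1$. Finally, for $d\ge3$ and $\alpha\ge1$, the loss of the best lattice design tends to infinity and is $O((\log M)^{\alpha(d-1)})$. Its true order remains open.

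## Appendix: Proofs

Write $e(x)=\exp(2\pi ix)$, and let $\tau(n)$ be the number of divisors of $n$. Upper bounds need only be proved for large $M$.

### A.1. Proof of Proposition 1

The function $S_Lf$ is constant on cosets of $L$. Hence, given $L$, the batches with $S_Lf(u)>0$ contribute the density $f/S_Lf$ to the law of the draw. Since $1/x\ge2-x$ for $x>0$, the unconditional law dominates $f\,(2-\mathrm ES_Lf)\,dx$, where the expectation is over $L$. Its total variation distance from $f$ is therefore at most
$$\int f\,|\mathrm ES_Lf-1|\le\|f\|_{L^2}\|\mathrm ES_Lf-1\|_{L^2}.\tag{2}$$
Now $\mathrm ES_Lf(x)-1=\sum_{k\ne0}p(k)\hat f(k)e(\langle k,x\rangle)$, so Parseval's identity gives the upper bound.

For the lower bound, take $f=1+\epsilon\cos2\pi\langle k,x\rangle$ with $\epsilon=\min(1,R)r(k)^{-\alpha}$. If $k\notin L^\perp$, then $S_Lf=1$ and the draw has density $f$. If $k\in L^\perp$, the draw is uniform. The distance is thus $p(k)\epsilon/\pi$. ∎

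### A.2. Proof of Theorem 1

*Lower bound.* Let $\hat\Xi(k)=\int e(kx_1)\,d\Xi$. Positivity of the Fejér kernel gives
$$\sum_{|k|<2M}\Big(1-\frac{|k|}{2M}\Big)|\hat\Xi(k)|^2\ge2M\sum_j\omega_j^2\ge2 .$$
So $\mathrm E|\hat\Xi(k)|^2\ge1/(4M)$ for some $1\le k<2M$. Put $\epsilon=\min(1/2,R)(2M)^{-\alpha}$. For $g=\epsilon\cos2\pi kx_1$ or $g=\epsilon\sin2\pi kx_1$, the variable $U=\int g\,d\Xi$ satisfies $\mathrm EU^2\ge\epsilon^2/(8M)$. Let $V=\int g^2d\Xi\le1/4$.

Let $m_\pm$ be the mean of $g$ at a draw for the target $1\pm g$. Then
$$\frac{m_+-m_-}2=\frac12\mathrm E\Big[\frac{U+V}{1+U}-\frac{U-V}{1-U}\Big]=\mathrm E\Big[V-\frac{U^2(1-V)}{1-U^2}\Big]\le \mathrm EV-\frac34\mathrm EU^2 .$$
The targets $1\pm g$ show that the left side is at least $\int g^2-2\epsilon\operatorname{err}(\Xi)$. The target $1$ gives $\mathrm EV\le\int g^2+\epsilon^2\operatorname{err}(\Xi)$. Hence $\operatorname{err}(\Xi)\ge3\epsilon/(80M)$.

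*Upper bound.* We use the random Frolov lattice of Krieg and Novak (2017) and Ullrich (2017), with the partition of unity of Nguyen, Ullrich, and Ullrich (2017).

Let $\Gamma\subset\mathbb R^d$ be the embedded ring of integers of a totally real field of degree $d$. Then $|\gamma_1\cdots\gamma_d|\ge1$ for all nonzero $\gamma\in\Gamma$. By slicing, an axis-parallel box of volume $v$ contains at most $v+1$ points of $\Gamma$. Put
$$\Lambda=n^{1/d}\operatorname{diag}(U_1,\dots,U_d)\,\Gamma,$$
where the $U_j$ are independent and uniform on $[1,2]$.

The image of $\gamma\ne0$ is uniform on a box of volume $n|\gamma_1\cdots\gamma_d|$. It can equal $\xi$ only if $|\xi_1\cdots\xi_d|\ge n$. In that case $\gamma$ lies in a box of volume $v=|\xi_1\cdots\xi_d|/(2^dn)\ge2^{-d}$, on which $|\gamma_1\cdots\gamma_d|\ge v$. So the intensity $p(\xi)$ of $\Lambda\setminus\{0\}$ is at most $(1+2^d)/n$, and it vanishes where $r(\xi)<n$.

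Fix $0\le\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{j\in\mathbb Z^d}\chi(x+j)=1$. Shift the dual lattice $\Lambda^*$ uniformly, weight each point $y$ in proportion to $\chi(y)$, and reduce modulo one. There are $O(n)$ nonzero weights, so $n=cM$ gives a design of size $M$.

Before reduction, this is the sampler on $\mathbb R^d$ for the density $F=\chi f$, whose image modulo one is $f$. The proof of (2) applies with
$$SF(x)=(\det\Lambda)^{-1}\sum_{y\in\Lambda^*}F(x+y).$$
We have $\hat F(\xi)=\sum_k\hat f(k)\hat\chi(\xi-k)$ and $r(\xi)\le2^dr(k)r(\xi-k)$. The Cauchy–Schwarz inequality gives $\|r^\alpha\hat F\|_{L^2}\ll\|f\|_\alpha$, and in particular $\hat F\in L^1$. By Poisson summation,
$$\mathrm ESF(x)-1=\int p(\xi)\hat F(\xi)e(\langle\xi,x\rangle)\,d\xi .$$
The error is therefore at most $\|F\|_{L^2}\|p\hat F\|_{L^2}\ll n^{-1-\alpha}$. ∎

### A.3. Proof of Lemma 1

Choose the integer $N$ uniformly in $(M/2,M]$, and $z$ uniformly modulo $N$. By Jensen's inequality, all $z_j$ are coprime to $N$ with probability $\mathrm E(\varphi(N)/N)^d\ge c_0>0$. If $g$ is the greatest common divisor of the coordinates of $k$, then
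$$\Pr(k\in L^\perp)=\mathrm E\,\frac{\gcd(g,N)}N\le\frac{4\tau(g)}M .$$

Call $k$ *short* if it has at least two nonzero coordinates and $r(k)<\rho\tau(g)$. Then $r(k/g)<\rho\tau(g)/g^2$, so each $g$ gives $O(\rho\tau(g)g^{-2}(\log M)^{d-1})$ short vectors. Since $\sum\tau(g)^2g^{-2}<\infty$, the probability that $L^\perp$ contains a short vector is at most $c_0/2$ when $\rho=cM/(\log M)^{d-1}$ and $c$ is small.

Condition on coprimality and on the absence of short vectors. Probabilities grow by at most the factor $2/c_0$, so (1) holds for $k$ off the coordinate axes. A vector on an axis lies in $L^\perp$ only if $N\mid r(k)$. This requires $r(k)>M/2$ and holds for at most $2r(k)/M$ values of $N$, which gives (1) again. ∎

### A.4. Proof of Lemma 2

**Words.** For a word $w=a_1\cdots a_n$ with letters in $\{1,\dots,A\}$, let $\bar w$ be its reversal, and put
$$g_w=\begin{pmatrix}a_1&1\\1&0\end{pmatrix}\cdots\begin{pmatrix}a_n&1\\1&0\end{pmatrix}.$$
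Let $v_w$ be the first column of $g_w$, and let $|w|$ be its top entry. Write $v_w=|w|(1,y_w)^\top$ and $x_w=y_{\bar w}$.

For nonempty $w$, the fraction $y_w=[0;a_1,\dots,a_n]$ lies in $[1/(A+1),1]$ and has denominator $|w|$. Each fraction comes from at most two words. Moreover,
$$g_w^\top=g_{\bar w},\qquad|ww'|=|w||w'|(1+x_wy_{w'}),\qquad|y_{ww'}-y_w|\le|w|^{-2}.\tag{3}$$
By Hensley (1989, 1992), for $A\ge2$ and $Q\ge1$,
$$\#\{w:|w|\le Q\}\asymp_AQ^{2-\eta},\tag{4}$$
where $\eta=\eta(A)>0$ tends to zero as $A\to\infty$. Implied constants below may depend on $A$.

Let $\mathcal C(X)$ consist of the words with $|w|>X$ whose proper prefixes $w'$ all have $|w'|\le X$. Such words have $|w|\asymp X$. Every word with $|w|>X$ has exactly one prefix in $\mathcal C(X)$.

**Two cancellation estimates.** Let $|\beta_c|,|\beta'_c|\le1$. For $1\le|\xi|\le X$,
$$\sum_{c,c'\in\mathcal C(X)}\beta_c\beta'_{c'}(1+x_cy_{c'})^{i\xi}\ll X^4|\xi|^{-1/2}.\tag{5}$$
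To see this, replace each $x_c$ and $y_{c'}$ by an interval of length $X^{-2}$. These intervals have bounded overlap, and the error is $O(X^2|\xi|)$. The phase $\log(1+xy)$ has a nonvanishing mixed derivative, so the resulting integral operator has $L^2$ norm $O(|\xi|^{-1/2})$ (Hörmander 1973).

For a prime power $p^j$, let $\mathcal H_{p^j}$ be the space of functions on primitive vectors modulo $p^j$ that have mean zero on every fiber of reduction modulo $p^{j-1}$. For general $q$, let $\mathcal H_q$ be the tensor product over $p^j\Vert q$, with $\mathcal H_1=\mathbb C$ and with the $\ell^2$ norm. There is an absolute constant $B\ge4$ such that, for $X\ge q^B$ and $F\in\mathcal H_q$,
$$\Big\|\sum_{c\in\mathcal C(X)}\beta_cF(g_c\,\cdot)\Big\|\ll X^2q^{-1/4}\|F\|.\tag{6}$$

This is the multiplicity argument of Sarnak and Xue (1991). For $q=p^j$, the kernel of reduction from $\mathrm{SL}_2(\mathbb Z/q)$ to level $p^{j-1}$ fixes no nonzero element of $\mathcal H_q$. This kernel is generated by the conjugates of $U^{p^{j-1}}$, where $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. On each irreducible constituent, $U$ therefore has a primitive $q$th root of unity as an eigenvalue. Conjugation by diagonal matrices gives at least $\varphi(q)/4$ distinct eigenvalues. Multiplying over prime powers shows that, for every $q$, all constituents have dimension $\gg q^{1/2}$.

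By Schur orthogonality, the average of $|\langle F(g\,\cdot),F'\rangle|$ over $\mathrm{SL}_2(\mathbb Z/q)$ is then $O(q^{-1/4}\|F\|\|F'\|)$. For a suitable absolute $B$ and $X\ge q^B$, each residue class contains $O(X^2/|\mathrm{SL}_2(\mathbb Z/q)|)$ elements of $\mathrm{SL}_2(\mathbb Z)$ of norm $O(X)$. This is a consequence of Selberg's spectral gap (Nevo and Sarnak 2010, Section 3). Matrices of determinant $-1$ reduce to this case after multiplication by a fixed matrix. This proves (6).

Now put $\ell=504$ and $\varepsilon=1/(2B(3\ell+1))$, and fix $A$ so that $\eta\le\varepsilon/128$. Fix a smooth function $\psi$ supported in $[1/2,2]$ and equal to one near $1$. For nonzero $s\in\mathbb Z_{\ge0}^2$, put $|s|=s_1+s_2$. Then $\langle s,v_w\rangle\asymp|s||w|$ for nonempty $w$.

The next lemma is an elementary substitute for transfer operator estimates such as those of Magee, Oh, and Winter (2019).

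**Lemma A1.** Let $Q$ be large, $n\asymp|s|Q$, $F\in\mathcal H_q$ and $H=q(1+|\xi|)\le Q^\varepsilon$. Then
$$\sum_{w\neq\emptyset}\psi\big(\langle s,v_w\rangle/n\big)\langle s,v_w\rangle^{i\xi}F(v_w)\ll Q^{2-\eta}H^{-4}\|F\|_\infty .$$

*Proof.* By (4), we may assume that $H$ is large. Let $X=H^B$, so that $X^{3\ell+1}\le Q^{1/2}$. Every contributing word factors uniquely as
$$w=b_0\,c_1c_1'\,b_1\cdots c_\ell c_\ell'\,b_\ell\,w',$$
with $3\ell+1$ blocks in $\mathcal C(X)$ and $|w'|\le CQ/X^{3\ell+1}$. We sum over this whole product set, which has $O(Q^{2-\eta})$ elements.

Remove $\psi$ by Mellin inversion. Its transform decays rapidly, so it suffices to bound the sum without $\psi$ at frequencies $\xi'$ with $|\xi'-\xi|\le H^{1/2}$. Fix the $b_j$ and $w'$. By (3),
$$\langle s,v_w\rangle^{i\xi'}=\prod_{j=1}^\ell\beta_j(c_j)\beta_j'(c'_j)(1+x_{c_j}y_{c_j'})^{i\xi'}+O(HX^{-2}),$$
where $\beta_j$ and $\beta_j'$ have modulus one. The error is $O(H^{-7})$ per term.

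Suppose first that $1+|\xi|\ge q^{20}$, so that $|\xi'|\asymp|\xi|$. Split the sum by the residues of all $g_{c_j}$ and $g_{c_j'}$ modulo $q$. There are at most $q^{8\ell}$ parts. On each part $F(v_w)$ is constant, and the sum factors over $j$. By (5), the total is
$$\ll Q^{2-\eta}\|F\|_\infty\big(X^{2\eta}q^8|\xi|^{-1/2}\big)^\ell\ll Q^{2-\eta}\|F\|_\infty X^{2\eta\ell}H^{-2\ell/21}.$$

Otherwise $q\ge H^{1/21}$. Fix the $c'_j$ as well, and apply (6) to each $c_j$ in turn. The fixed blocks act unitarily on $\mathcal H_q$, and $\|F\|\le q\|F\|_\infty$. The total is
$$\ll Q^{2-\eta}q\|F\|_\infty\big(X^\eta q^{-1/4}\big)^\ell\le Q^{2-\eta}\|F\|_\infty X^{\eta\ell}H^{1-\ell/84}.$$
Since $X^{2\eta\ell}\le H$, both bounds suffice. ∎

Let $\mathcal N_s(n)$ be the number of nonempty words with $\langle s,v_w\rangle=n$.

**Lemma A2.** Let $Q$ be large, and let $s\in\mathbb Z^2_{\ge0}$ be primitive with $|s|\le Q^\eta$. Put $Z=|s|Q$ and $P=Q^{\varepsilon/4}$. There is a function $\Delta$ with $\sum_n|\Delta(n)|^2\ll Z^3P^{-1/4}$ such that
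$$\mathcal N_s(n)\le CQ^{1-\eta}+|\Delta(n)|\qquad\text{for }Z/(A+1)\le n\le2Z .$$

*Proof.* Put $X=|s|Q^{1/3}$ and $Y=Q^{2/3}$. Let $\nu(n)$ count the words $w=w_1w_2$ with $w_1\in\mathcal C(Q^{1/3})$, $|w_2|\le C_1Y$ and $\langle s,v_w\rangle=n$. For large $C_1$, these include all the words counted by $\mathcal N_s(n)$ whenever $Z/(2A+2)\le n\le4Z$. Put $\hat\nu(\theta)=\sum_n\nu(n)e(n\theta)$.

Call $\theta\in\mathbb T$ *major* if it is within $P/Z$ of a reduced fraction $a/m$ with $m\le P$, and *minor* otherwise. Take an even smooth function $\phi$ with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$, and let
$$\Phi(\theta)=\sum_{a/m,\ m\le P}\phi\big((\theta-a/m)Z/P\big).$$
The summands have disjoint supports. Write $\nu=\nu_0+\Delta$, where $\hat\nu_0=\Phi\hat\nu$.

*Minor arcs.* In this part, $\|\cdot\|$ is the distance to the nearest integer point. Put $V(\omega)=\sum_{w_2}e(\langle\omega,v_{w_2}\rangle)$. Then
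$$\hat\nu(\theta)=\sum_{w_1}V(\theta u),\qquad u=g_{w_1}^\top s .$$
Each $u$ is primitive, with positive coordinates of order $X$. Its slope is $x_{w_1}+O(|w_1|^{-2})$, so it arises from $O(1)$ words. Hence $|\hat\nu(\theta)|^2\ll X^2\sum_u|V(\theta u)|^2$.

Partition $\mathbb T^2$ into squares $\mathsf S$ of side $1/\lceil Y\rceil$. The large sieve inequality gives
$$\sum_{\mathsf S}\sup_{\mathsf S}|V|^2\ll Y^2\int|V|^2\ll Y^4.\tag{7}$$
If $\delta X$ is sufficiently small, then
$$\|\theta u\|\le\delta\quad\text{implies}\quad\|\theta\|\ll\delta/X.\tag{8}$$
Indeed, the integer vector nearest to $\theta u$ has determinant zero with $u$, and so it is an integer multiple of $u$. In particular, $\{\theta:\theta u\in\mathsf S\}$ has measure $O(1/Z)$.

Put $\sigma=P^{-1/4}$. We claim that, for each square $\mathsf S$, at most $\sigma X^2$ vectors $u$ have $\theta u\in\mathsf S$ for some minor $\theta$. We use Vinogradov's lemma in the following form:

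> If $\|j\omega+b\|\le\delta\le\sigma'/16$ for at least $\sigma'J\ge2$ integers $j\in[1,J]$, then some positive integer $m\le2/\sigma'$ satisfies $\|m\omega\|\ll\delta/(\sigma'^2J)$.

(The two closest solutions give $m$ with $\|m\omega\|\le2\delta$. Counting along progressions of step $m$ bounds the number of solutions by $8m\delta/\|m\omega\|+8\delta J$.)

Let $\omega$ be the center of $\mathsf S$. Every $u$ in the claim satisfies $\|u_1\omega_2-u_2\omega_1\|\ll X/Y$. If there are more than $\sigma X^2$ of them, some row and some column each contain $\gg\sigma X$ of them. Applying the lemma to both gives $m\ll\sigma^{-2}$ with $\|m\omega\|\ll\sigma^{-3}/Y$. Whenever $\theta u\in\mathsf S$, we then have $\|m\theta u\|\ll\sigma^{-3}/Y$, and (8) gives $\|m\theta\|\ll P^{3/4}/Z$. So $\theta$ is major, a contradiction.

The claim and (7) give
$$\sum_n|\Delta(n)|^2\le\int_{\rm minor}|\hat\nu|^2\ll X^2\cdot Y^4\cdot\sigma X^2/Z=\sigma Z^3 .$$

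*Major arcs.* Let $c_m$ now denote Ramanujan's sum, and put $K(x)=(P/Z)\hat\phi(Px/Z)$. For $n$ in the stated range, the rapid decay of $\hat\phi$ gives
$$\nu_0(n)=\sum_{w\ne\emptyset}\psi\big(\langle s,v_w\rangle/n\big)^2K\big(n-\langle s,v_w\rangle\big)\sum_{m\le P}c_m\big(n-\langle s,v_w\rangle\big)+O(1).$$

Consider $c_{p^j}(n-\langle s,v\rangle)$ as a function of a primitive vector $v$. Since $s$ is primitive, it belongs to $\mathcal H_{p^j}$ when $j\ge2$. When $j=1$, its mean is $h(p)=-c_p(n)/(p^2-1)$. Extend $h$ multiplicatively to squarefree integers, and by zero to the others. Subtracting these means and multiplying over primes gives
$$\sum_{m\le P}c_m(n-\langle s,v\rangle)=\sum_{q\le P}F_q(v)\sum_{t\le P/q,\ \gcd(t,q)=1}h(t),$$
where $F_q\in\mathcal H_q$ and $\|F_q\|_\infty\le q$.

The complete sum over $t$ is $\prod_{p\nmid q}(1+h(p))$, which lies in $(0,\zeta(2)]$. Since $|h(t)|\ll\gcd(t,n)/t^2$, its tail is $O(\tau(n)q/P)$. As $\tau(n)\ll P$, the inner sum is $O(q)$.

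Next write $\psi(x)K(n-nx)=\int\Theta(\xi)x^{i\xi}d\xi$. Integration by parts gives $|\Theta(\xi)|\ll Z^{-1}\min(1,(P/|\xi|)^5)$. Use Lemma A1 for $|\xi|\le P^2$, and the trivial bound otherwise. This yields
$$\nu_0(n)\ll1+\frac{Q^{2-\eta}}Z\sum_{q\le P}q^2\big(q^{-4}+P^{-3}\big)\ll Q^{1-\eta}.\qquad∎$$

**Removing crowded words.** Call a nonempty word $w$ *crowded* if
$$\mathcal N_s(\langle s,v_w\rangle)>D|w|^{1-\eta}$$
for some nonzero $s\in\mathbb Z^2_{\ge0}$. Here $D$ is a large constant, and $s$ may be taken primitive. We count the crowded words with $Q\le|w|<2Q$, for large $Q$.

If $|s|>Q^\eta$, the line $\langle s,v\rangle=n$ contains $O(Q^{1-\eta})$ integer points of size $O(Q)$. Such $s$ cause no crowding when $D$ is large. For each of the other $O(Q^{2\eta})$ vectors $s$, a crowded value $n$ satisfies $\mathcal N_s(n)\le2|\Delta(n)|$ by Lemma A2, and hence $\mathcal N_s(n)\le4|\Delta(n)|^2Q^{\eta-1}$. The number of crowded words is therefore
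$$\ll Q^{2\eta}\cdot Q^{3+3\eta}P^{-1/4}\cdot Q^{\eta-1}\le Q^{2-2\eta},$$
uniformly in large $D$.

Always $\mathcal N_s(\langle s,v_w\rangle)\ll|w|^{2-\eta}$. So for any fixed $Q_0$, a large $D$ leaves no crowded word with $|w|\le Q_0$.

By (4), there are $\gg M^{2-\eta}$ words with $cM<|w|\le M$ if $c$ is small. Discard those for which some suffix of $w$ or of $\bar w$ is crowded. Summing over dyadic $Q\ge Q_0$, their number is
$$\ll\sum_QQ^{2-2\eta}(M/Q)^{2-\eta}\ll Q_0^{-\eta}M^{2-\eta}.$$
Fix $Q_0$ and $D$ so that at least half of the words remain.

**The design.** Choose a remaining word $w=a_1\cdots a_n$ uniformly, and write $v_w=(N,z)^\top$. Take the $N$-point GLP generated by $(1,-z)$. Its dual consists of the vectors $k=(\det(s,v_w),s_1)$ with $s\in\mathbb Z^2$.

For $k\ne0$ in the dual, put $s^{(j)}=g_{a_1\cdots a_j}^{-1}s$. Let $j\ge1$ be the first index with $s_1^{(j)}s_2^{(j)}\le0$, or let $j=n$ if there is none. Write $w=\bar w_1aw_2$ with $a=a_j$, and put $t=s^{(j)}$. Then
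$$k_2=\langle g_at,v_{w_1}\rangle,\qquad|k_1|=|\det(t,v_{w_2})| .$$
By the choice of $j$, there are nonnegative vectors $s'$ and $s''$, determined by $(a,t)$, such that
$$|k_2|=\langle s',v_{w_1}\rangle\asymp|t||w_1|\ \text{ if }w_1\ne\emptyset,\qquad|k_1|=\langle s'',v_{w_2}\rangle\asymp|t||w_2|\ \text{ if }w_2\ne\emptyset .$$
Also $|w_1||w_2|\asymp M$, so at most one of the two words is empty.

If both are nonempty, then $|t|^2\ll r(k)/M$. If one is empty, then $|t|\ll r(k)/M$, and in addition $k_2=at_1+t_2$ or $|k_1|=|t_2|$. In every case $r(k)\gg M$, and a given $k$ allows $O(r(k)/M)$ pairs $(a,t)$.

For each case and each pair, the absence of crowding leaves $O((|w_1||w_2|)^{1-\eta})=O(M^{1-\eta})$ choices of $(w_1,w_2)$. Dividing by the number of remaining words gives $p(k)\ll r(k)/M^2$. ∎

### A.5. Proof of Lemma 3

Let $\mathcal X=\mathrm{SL}_3(\mathbb R)/\mathrm{SL}_3(\mathbb Z)$ be the space of unimodular lattices. Let $\lambda(y)\le1$ be the least supremum norm of a nonzero vector of $y$. Let $\mathcal A$ be the group of matrices $a(t)=\operatorname{diag}(e^{t_1},e^{t_2},e^{t_3})$ with $\sum t_j=0$. We use two published facts.

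- An $\mathcal A$-invariant ergodic probability measure on $\mathcal X$ that has positive entropy for some element of $\mathcal A$ is the Haar measure (Einsiedler, Katok, and Lindenstrauss 2006, Theorem 1.3 and Corollary 1.4).
- The Haar measure of $\{\lambda<\epsilon\}$ is $\gg\epsilon^3$ for small $\epsilon$ (Kleinbock and Margulis 1999, Section 7).

Suppose that (i) and (ii) hold along a sequence $M\to\infty$. Let $N$ be the index of $\Lambda$, and put $x=N^{-1/3}\Lambda$ and $T=\frac13\log M$. Write $\mathsf H$ for Shannon entropy. By (i), $\mathsf H(\Lambda)\ge3\kappa T-O(1)$. We shall prove that $\mathsf H(\Lambda)=o(T)$.

*Step 1: the limit measures have zero entropy.* Suppose $\max_jt_j\le0.9T$. Property (ii) with $K_j=\epsilon e^{T-t_j}$ gives
$$\Pr\big(\lambda(a(t)x)\le\epsilon\big)\le C\epsilon^{3\beta}\qquad\text{for }\epsilon\ge e^{-0.1T}.\tag{9}$$
Since $\Lambda\subseteq\mathbb Z^3$, we also have $\lambda(a(t)x)\ge e^{-3T}$. Hence $\mathrm E\log^2\lambda(a(t)x)=O(1)$, uniformly in such $t$.

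Let $t^0$ be independent of $\Lambda$ and uniform on $\{\sum t_j=0,\ \max|t_j|\le0.1T\}$. Put
$$y=a(t^0)x,\qquad J=\lfloor0.8T\rfloor,\qquad b_i=a\big((1,1,1)-3e_i\big),\quad i=1,2,3,$$
where $e_i$ is the $i$th coordinate vector. Let $\mu_{M,i}$ be the average of the laws of $b_i^jy$ over $0\le j<J$.

By (9) and Mahler's criterion, these measures converge along a subsequence to probability measures $\mu_i$ with $\mu_i(\lambda<\epsilon)\le C\epsilon^{3\beta}$. The averaging over $t^0$ makes each $\mu_i$ invariant under $\mathcal A$. Since $\beta>1$, the Haar measure has weight zero in the ergodic decomposition of $\mu_i$. Entropy is the average of the entropies of the components, so $h_{\mu_i}(b_i)=0$.

*Step 2: changes of basis carry little information.* By Minkowski's second theorem, every $y'\in\mathcal X$ has a basis matrix $G(y')\in\mathrm{SL}_3(\mathbb R)$ of norm $O(\lambda(y')^{-2})$. We may choose $G$ to be continuous almost everywhere for all three $\mu_i$. To do so, cover $\mathcal X$ by countably many small open sets with null boundaries, each carrying a continuous choice, and use the first set that contains $y'$.

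Define the cocycle
$$\gamma(b,y')=G(by')^{-1}\,b\,G(y')\in\mathrm{SL}_3(\mathbb Z).$$
For fixed $b$, its norm is $O(\lambda(y')^{-6})$.

Fix $i$ and $n$, and write $b=b_i$. The law of $\gamma(b^n,\cdot)$ under $\mu_{M,i}$ converges to its law under $\mu_i$. The entropies are finite and converge as well. Indeed, $\mathrm E\log^2\|\gamma\|$ is bounded, and an atom $\gamma$ of mass $p$ satisfies
$$p\log(1/p)\le10p\log\|\gamma\|+\|\gamma\|^{-10},$$
so large matrices contribute uniformly little. The same bound gives $\mathsf H(\gamma(b,b^jy))=O(1)$ for $0\le j<J$.

The matrix $\gamma(b^n,\cdot)$ is determined by the first $n$ iterates of the finite-entropy partition defined by $\gamma(b,\cdot)$. Step 1 therefore gives $\mathsf H_{\mu_i}(\gamma(b^n,\cdot))=o(n)$.

Factor $\gamma_i=\gamma(b^J,y)$ into steps of length $n$ and at most $2n$ single steps, and average over the $n$ possible offsets. Subadditivity and concavity of entropy give
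$$\mathsf H(\gamma_i)\le\frac Jn\,\mathsf H_{\mu_{M,i}}\big(\gamma(b^n,\cdot)\big)+O(n).$$
Letting $M\to\infty$ and then $n\to\infty$, we obtain $\mathsf H(\gamma_i)=o(T)$.

*Step 3: the changes of basis nearly determine the lattice.* Let $q_j\mathbb Z$, with $q_j\ge1$, be the projection of $\Lambda$ on coordinate $j$. Call $(\Lambda,t^0)$ *regular* if

- $N\ge M/T$ and all $q_j\le T$;
- $\lambda\ge1/T$ at $x$ and at the three points $b_i^Jy$.

This event has probability tending to one. The conditions on $\lambda$ follow from (9). The others follow from (ii) and Minkowski's theorem, since $\Lambda\cap\{k_j=0\}$ has index $N/q_j$ in $\mathbb Z^2$.

Let $\Lambda$ and $\Lambda'$ be regular, with the same $t^0,\gamma_1,\gamma_2,\gamma_3$. With primes marking the objects attached to $\Lambda'$, the matrix
$$W=(N'/N)^{1/3}a(-t^0)G(y')G(y)^{-1}a(t^0)$$
maps $\Lambda$ onto $\Lambda'$. Equality of the cocycles gives
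$$b_i^Ja(t^0)\,W\,a(-t^0)b_i^{-J}=(N'/N)^{1/3}G(b_i^Jy')G(b_i^Jy)^{-1}=O(T^7).$$
Thus $W_{jj}=O(T^7)$, and $W_{ji}=O(T^7e^{-2.2T})$ for $j\ne i$.

Both $e_j$ and the $j$th row $W_j$ lie in the dual lattice $\Lambda^*$, which has covolume $1/N$. Hence $N(W_j\times e_j)\in\Lambda$. This vector has norm $O(T^7e^{0.8T})$, whereas nonzero vectors of $\Lambda$ have norm at least $e^TT^{-4/3}$. It is therefore zero, and $W$ is diagonal.

Since $W\Lambda\subseteq\mathbb Z^3$, we have $W_{jj}\in q_j^{-1}\mathbb Z$. So, given $\Lambda$, there are only $O(T^{24})$ possibilities for $\Lambda'$.

There are $M^{O(1)}$ sublattices of index at most $M$ in total. Since $t^0$ is independent of $\Lambda$,
$$\mathsf H(\Lambda)\le\sum_{i=1}^3\mathsf H(\gamma_i)+\log2+O(\log T)+\Pr(\text{not regular})\,O(T)=o(T).$$
This contradicts (i). ∎

### A.6. Proofs of Theorems 2–4

For $\alpha\ge1$, property (1) gives $\mathcal E_\alpha\ll\rho^{-\alpha}M^{-1}$. Theorem 2 follows from Proposition 1 and Lemmas 1 and 2.

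For Theorem 4(1), the mean square error is $\sum_{k\ne0}p(k)|\hat f(k)|^2\le\mathcal E_{2\alpha}$. Since $2\alpha>1$, this is $O(M^{-2\alpha-1})$.

Now let $d\ge3$, and put $\Lambda=L^\perp\cap(\mathbb Z^3\times\{0\})$. Its index in $\mathbb Z^3$ is at most $M$. By Minkowski's theorem, every possible value of $\Lambda$ contains some $k\ne0$ with $r(k)\le M$.

If Theorem 3 fails, Proposition 1 gives $p(k)\ll r(k)^\alpha M^{-1-\alpha}$ along a subsequence. The Minkowski vector then gives (i) with $\kappa=1$, and a union bound gives (ii) with $\beta=1+\alpha$. This contradicts Lemma 3.

Finally, suppose that Theorem 4(2) fails along a subsequence. For a finite set $\mathcal S$ of nonzero frequencies, put $r_*=\max_{k\in\mathcal S}r(k)$ and
$$f(x)=|\mathcal S|^{-1/2}r_*^{-\alpha}\sum_{k\in\mathcal S}\pm\, e(\langle k,x\rangle),$$
with independent random signs. Its real and imaginary parts have norm at most one. If $L^\perp$ meets $\mathcal S$, Jensen's inequality shows that the average of $|S_Lf(u)|$ over the signs is at least $|\mathcal S|^{-1/2}r_*^{-\alpha}$. Hence
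$$\Pr(L^\perp\cap\mathcal S\ne\emptyset)\ll(|\mathcal S|/M)^{1/2}(r_*/M)^\alpha .$$
Singletons give (i) with $\kappa=1/2$, and boxes give (ii) with $\beta=\alpha+1/2>1$. This again contradicts Lemma 3. ∎
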